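# The approximation threshold of the most probable string of a stochastic regular grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable string of a *Stochastic Regular Grammar* is known to be **NP**-hard, and hard to approximate. We determine how well it can be approximated. Let $n$ be the number of non-terminals and let $\Lambda(n)=n(\log\log n)^2/\log n$. For every $\varepsilon>0$, a randomized polynomial-time algorithm achieves the ratio $2^{\varepsilon\Lambda(n)}$, whatever the alphabet, the rule probabilities and the length of the best string. For acyclic grammars the algorithm is deterministic. If $k$-Clique is not fixed-parameter tractable, the constant $\varepsilon$ cannot be replaced by a computable function decreasing to zero, even for acyclic grammars. For binary strings of prescribed length the threshold is instead $2^{\Theta(n)}$, and a corresponding result holds for *Stochastic Regular Syntax-Directed Translation Schemes*.

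**Keywords:** stochastic languages, stochastic translations, consensus string, approximation algorithms, parameterized complexity.

## 1 Introduction

Stochastic regular grammars and hidden Markov models are used in speech recognition, sequence analysis and translation, and decoding with them means asking for a most probable string. If the grammar is deterministic, a shortest path computation answers the question. If it is ambiguous, the probability of a string is spread over many derivations. Casacuberta and de la Higuera [4] proved that the decision problem is then **NP**-complete, both for bounded and for prescribed length. They also proved that the optimization problems for strings and for translations are **APX**-hard, and asked whether these belong to **APX**.

Lyngsø and Pedersen [14] gave a negative answer for hidden Markov models, assuming **P** $\ne$ **NP**. Their reduction from maximum clique excludes every constant ratio, and also a small power of the number of states. Ratios of the form $2^{n^{1-\varepsilon}}$ have been excluded for several related problems by putting many copies of a hard instance together. This was done in [16] for MAP inference in polytrees, in [12] for transducers applied to Markov sequences, and in [5] for sum-product networks. On the algorithmic side, de la Higuera and Oncina [9] find a most probable string in time polynomial in the inverse of its probability, and show that this string may have superpolynomial length. We know of no earlier polynomial-time algorithm for arbitrary grammars whose ratio is bounded by any function of the number $n$ of non-terminals.

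Here we prove that the best polynomial-time ratio is
$$2^{\Theta(\Lambda(n))},\qquad \Lambda(n)=\frac{n(\log\log n)^2}{\log n}.$$
Theorem 1 is the lower bound and Theorem 3 is the algorithm. Theorem 2 shows that two terminal symbols already force the exponent $n/(\log n)^{1+o(1)}$. Theorem 4 gives the threshold for translations and for strings of prescribed length, which turns out to be higher.

The lower bounds are conditional. Theorems 1 and 4 assume **FPT** $\ne$ **W[1]**, that is, that $k$-Clique on graphs with $\nu$ vertices cannot be decided in time $f(k)\nu^{O(1)}$ with $f$ computable [7]. Theorem 2 uses the Satisfiability Hypothesis (SH), that for no $\varepsilon>0$ can CNF satisfiability on $L$-bit inputs be decided in time $O(2^{L^{1-\varepsilon}})$. Against randomized algorithms the randomized forms of these assumptions are meant. The recently reported refutations of the Exponential Time Hypothesis leave both assumptions open [2, 13].

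## 2 The Maximum Probability String Problem

Logarithms are in base 2.

**Definition 1:** A *Stochastic Regular Grammar* (*SRG*) $G=\langle N,\Sigma,R,S,P\rangle$ has rules $A\to aB$ and $A\to a$, where $A,B\in N$ and $a\in\Sigma$. Rules carry positive rational probabilities $P$, which add up to 1 for each left-hand side. The probability $pr_G(w)$ is the sum, over the derivations of $w$ from $S$, of the product of the rule probabilities. We write $n=|N|$, and $|G|$ for the bit length of $G$. The grammar is *acyclic* if the graph with an arc $(A,B)$ for each rule $A\to aB$ has no cycle.

**Problem** *Maximum Probability of a String* (*MaxPS*).
**Instance** A *SRG* $G$.
**Solution** A string $w\in\Sigma^*$.
**Measure** $pr_G(w)$.

An algorithm has *ratio* $\rho$ if the probability of its output is at least $1/\rho$ times the optimum. A randomized algorithm must achieve this with probability at least $2/3$.

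The output may contain powers $v^m$ with $m$ written in binary. Some such convention is necessary. Give the rules $S\to aS$ and $A\to aA$ probability $1-p$, and the rules $S\to aA$ and $A\to a$ probability $p$. Then $a^{m+2}$ has probability $(m+1)p^2(1-p)^m$, so a bounded ratio requires length $\Omega(1/p)$. The lower bounds of this section use acyclic grammars, whose strings have length at most $n$, and do not depend on the convention.

**Lower bounds.** A *gadget* is an acyclic automaton with non-negative rational weights, one entry state and one exit state. Empty moves are allowed. The weight of a string is the total weight of its paths from entry to exit. We require the strings of positive weight to form a non-empty prefix-free set of non-empty strings. The first lemma combines repetition, as in [16, 12], with weight pushing [15].

**Lemma 1:** From a gadget with $e$ states and an integer $J$ in unary, one can build in polynomial time an acyclic *SRG* with $J\le n\le eJ$ and the following property. For $W_1>W_0>0$, a solution of *MaxPS* with ratio less than $(W_1/W_0)^J$ tells whether the maximum weight of a string in the gadget is at least $W_1$ or at most $W_0$.

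**Proof of Lemma 1:** Connect $J$ copies in series. A string of positive weight splits among the copies in only one way, so the maximum weight is raised to the power $J$. Remove the empty moves, which needs no new state. Let $z(A)$ be the total weight of the paths from $A$ to the last exit, and delete the states with $z(A)=0$. Turn a transition of positive weight $\omega$ from $A$ to $B$ into a rule of probability $\omega z(B)/z(A)$, which is a terminal rule if $B$ is the last exit. The probability of each string is then its weight divided by $z(S)$. It remains to compare the weight of the given solution with $W_0^J$. ▽

We now construct the main gadget. For fixed $k$ it has $O(\log\nu/\log\log\nu)$ states, and it detects $k$-cliques in a graph on $\nu$ vertices with a gap $(\log\nu)^{\Omega(1)}$. Comparing a random coordinate of two codewords is a familiar way of creating gaps (see [11]), and the equality test by inner products resembles quantum fingerprinting [3]. The difficulty is to test many coordinates with so few states, when the string may change its claim at any moment. We meet it by running the tests on nested random time scales.

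Let $k\ge3$ and let the graph have at least one edge. Put
$$D=\Big\lfloor\frac{\log\log\nu}{14}\Big\rfloor,\qquad \ell=\Big\lceil\frac{512\log\nu}{D^2}\Big\rceil,\qquad b=2^D,\qquad B=2k^3b^2D,$$
and $\lambda_j=2048^{\,j-D-1}/(2B)$ for $1\le j\le D+1$. We assume that $\nu$ exceeds a suitable computable function of $k$. In particular $D\ge512$ and, since $2^{13D}\le(\log\nu)^{13/14}$,
$$\ell\ \ge\ 16k^3D\,2^{13D}=8B\cdot2048^D\ \ge\ 2\sum_{j\le D}1/\lambda_j. \tag{1}$$

- *Rounds.* The letters are the ordered pairs of adjacent vertices, and there is one further symbol $\#$. A *round* consists of $K=\binom k2$ letters, one for each pair $i<i'$ in $\{1,\dots,k\}$, in a fixed order. The letter $(u,u')$ in place $(i,i')$ assigns $u$ to $i$ and $u'$ to $i'$. A *comparison* is a pair of places that share an index, and it *holds* if both assign the same vertex to that index. There are at most $k^3/2$ comparisons. A round in which all of them hold exists if and only if there is a $k$-clique.

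- *Code.* Give each vertex $u$ a word $C(u)$ over $\{0,\dots,b-1\}$, with $L=D\ell$ coordinates indexed by $\{1,\dots,D\}\times\mathbb Z_\ell$, so that the words of distinct vertices agree in at most $L/256$ coordinates. A greedy search does this. Each chosen word excludes at most $2^Lb^{L-L/256}$ words, so the search finds at least $2^{L(D/256-1)}\ge2^{LD/512}\ge\nu$ words. It examines $b^L\le\nu^{513}$ candidates.

- *Tests.* For $0\le a<b$ let $\varphi(a)=(b^2-a^2,\,2ab)/(b^2+a^2)$. These are non-negative unit vectors, and for $a\ne a'$,
$$1-\langle\varphi(a),\varphi(a')\rangle=\frac{2b^2(a-a')^2}{(b^2+a^2)(b^2+a'^2)}\ge\frac1{2b^2}.$$
The *test of coordinate* $z$ reads one round. It has one path for each comparison and each $\iota\in\{1,2\}$. At the two places of the comparison this path takes the weights $\varphi_\iota(C(u)_z)$ and $\varphi_\iota(C(u')_z)$, where $u,u'$ are the vertices compared. Its other transitions have weight 1. Divide the weight of each path by the number of comparisons. The test has at most $k^5$ states. A round *passes* at $z$ if $C(u)_z=C(u')_z$ in every comparison, and it then has weight 1. Otherwise it *fails*, and has weight at most $1-1/(2k^3b^2)$.

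- *Levels.* Level $j$, for $1\le j\le D$, is a row of $2\ell$ tests. The test in position $p\in\{0,\dots,2\ell-1\}$ is that of coordinate $(j,p\bmod\ell)$. The level is entered at each of its first $\ell$ positions with weight $1/\ell$. After each test a path leaves the level with weight $\lambda_j$, or moves to the next position, if there is one, with weight $1-\lambda_j$.

- *Assembly.* A path goes through levels $1,\dots,D$ in order. It then follows a deterministic chain that reads up to $K\ell$ arbitrary letters with weight 1. Every state of this chain has a transition of weight 1 on $\#$ to the exit.

The gadget has $O(k^5D\ell)$ states.

**Lemma 2:** If the graph has a $k$-clique, some string has weight at least $1/2$. Otherwise every string has weight at most $4\cdot2^{-D}$.

**Proof of Lemma 2:** Regard the entry positions and the numbers $U_j\ge1$ of rounds spent in the levels as independent random variables. The positions are uniform and $U_j$ is geometric with parameter $\lambda_j$. Put $U_{D+1}=2B$ and $t_j=U_1+\dots+U_j$, with $t_0=0$.

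If there is a clique, repeat its round $\ell$ times and append $\#$. This string has weight $\Pr[t_D\le\ell]$, which is at least $1/2$ by (1) and Markov's inequality.

Suppose there is no clique. Take a string $y\#$ and extend $y$ arbitrarily to an infinite sequence of rounds. The weight of $y\#$ is at most the expected product of the weights of the tests made in rounds $1,\dots,t_D$, where the rows are continued periodically. In round $t\in(t_{j-1},t_j]$ the coordinate tested is $(j,o_j+t\bmod \ell)$ for an offset $o_j\in\mathbb Z_\ell$. The offsets are uniform, and independent of each other and of the $U_j$.

For any $t$, say that the *line* $(j,o)$ fails in round $t$ if this round fails at $(j,o+t\bmod\ell)$. In every round some comparison does not hold, so at most $D\ell/256$ lines pass. Let $\sigma_j\le\infty$ be the time of the $B$-th failure of line $(j,o_j)$ after $t_{j-1}$. Call level $j$

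- *quiet* if line $(j,o_j)$ fails fewer than $B$ times in $(t_D,t_{D+1}]$;
- *early* if $t_{D+1}-t_j>1/(64\lambda_j)$;
- *lucky* if $0<\sigma_j-t_j\le1/(64\lambda_j)$.

The outcomes in which at least $B$ of the tests made fail contribute at most $(1-1/(2k^3b^2))^B\le2^{-D}$. In every other outcome, $t_j<\sigma_j$ for all $j$. A level that is not quiet has $\sigma_j\le t_{D+1}$, and is therefore early or lucky. So one of the three kinds comprises at least $D/3$ levels. We show that for each kind this has probability at most $2^{-D}$.

*Quiet levels.* Fix all the $U_j$. The $2B$ rounds of $(t_D,t_{D+1}]$ contain at most $2BD\ell/256$ passes, so at most $D\ell/128$ lines pass more than $B$ times. The levels are thus quiet independently, with probabilities whose sum is at most $D/128$. Their number $X$ satisfies $\mathbb E\,64^X\le e^{63D/128}\le2^D$. Hence $\Pr[X\ge D/3]\le2^D/4^D$.

*Early levels.* For $j\le D$ we have $\Pr[\lambda_jU_j>1+x]\le e^{-x}$, so $\mathbb E\,e^{\lambda_jU_j/2}\le2\sqrt e$. Therefore $\sum_{j\le D}\lambda_jU_j\le5D$, except with probability at most $(2/e^2)^D\le2^{-D}$. When this inequality holds,
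$$\sum_{j\le D}\lambda_j(t_{D+1}-t_j)\le\frac1{2047}\sum_{i\le D+1}\lambda_iU_i\le\frac{6D}{2047},$$
and at most $384D/2047<D/3$ levels are early.

*Lucky levels.* The offsets and $U_1,\dots,U_{j-1}$ determine $\sigma_j$, and also which of the previous levels are lucky. Given these, at most $1/(64\lambda_j)$ values of $U_j$ make level $j$ lucky, and each has probability at most $\lambda_j$. A union bound over sets of levels gives $2^D64^{-D/3}=2^{-D}$. ▽

**Theorem 1:** Let $g$ be computable, non-decreasing and unbounded. Unless **FPT** = **W[1]**, *MaxPS* has no polynomial-time algorithm with ratio $2^{\Lambda(n)/g(n)}$, even for acyclic grammars with $|\Sigma|\le n$.

**Proof of Theorem 1:** Apply Lemma 1 to this gadget with $J=\nu^2$. Then $|\Sigma|\le\nu^2\le n\le\nu^3$ and $n=O(k^5\nu^2\log\nu/D)$, so $\Lambda(n)=O(k^5\nu^2D)$. By Lemma 2, any ratio less than $2^{\nu^2(D-3)}$ decides whether there is a $k$-clique. The ratio $2^{\Lambda(n)/g(n)}$ is that small once $\nu$ exceeds a computable function of $k$. Such instances are decided in time $\nu^{O(1)}$, with an absolute exponent. The remaining ones are decided by exhaustive search in time depending only on $k$. ▽

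Almost the same bound holds over two symbols. Part (a) below is what the method of [16, 12] yields, and is included for comparison. Part (b) needs a gadget with linearly many states, whereas the one in [4] has quadratically many.

**Theorem 2:** Let $\varepsilon>0$. For acyclic grammars with $|\Sigma|=2$, *MaxPS* has no polynomial-time algorithm with ratio (a) $2^{n^{1-\varepsilon}}$, unless **P** = **NP**; (b) $2^{n/(\log n)^{1+\varepsilon}}$, unless SH fails.

**Proof of Theorem 2:** For some $\gamma>0$, it is **NP**-hard to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\gamma)m$ clauses can be satisfied [6]. Under SH this cannot be done in time $O(2^{m^{1-\eta}})$ for any $\eta>0$ [2, Corollary 5.1]. The reduction of [8] gives a Max-2-SAT instance on $d\le4m$ variables whose optimum is $7m$ in the first case and at most $(7-\gamma)m$ in the second. Write its objective as $\sum_{i<j}\omega_{ij}(y_i,y_j)$ with $\omega_{ij}\ge0$.

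Take states $A_i$, $C_{i,c}$ and $E_i$, for $0\le i\le d$ and $c\in\{0,1\}$, with entry $A_0$. On a bit $a$ there are transitions $A_{i-1}\to A_i$, $E_{i-1}\to E_i$, $C_{i,c}\to C_{i-1,c}$ for $i\ge2$, and $C_{1,a}\to E_0$, all of weight 1. On $a$ there is also, for $i<j$, a transition $A_{i-1}\to C_{j-i,c}$ of weight $\omega_{ij}(a,c)$. Every $E_i$ goes to the exit on $\#$ with weight 1.

The weight of $y\#$ is the sum of $\omega_{ij}(y_i,y_j)$ over some of the pairs $i<j$, and over all of them if $|y|=d$. So the maximum weight is the Max-2-SAT optimum. Encoding $0,1,\#$ as $00,01,1$ at most doubles the number of states.

Lemma 1 now gives $J\le n=O(mJ)$ and a gap $2^{\Omega(J)}$. For (a) take $J=m^{\lceil1/\varepsilon\rceil}$. For (b) take $J=2^{\lceil m^{1-\eta}\rceil}$, where $\eta>0$ and $(1-\eta)(1+\varepsilon)>1$. In both cases the logarithm of the assumed ratio is $o(J)$. The formulas are thus distinguished in polynomial time and in time $2^{O(m^{1-\eta})}$, respectively. ▽

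**The algorithm.** We cut an optimal string into blocks, each of which is improbable from every state. We then show that a small set of blocks suffices, and search for a good product of their matrices. Both steps rest on one observation: the derivations that matter move, from block to block, towards states with better continuations.

Assume that $G$ generates some string. Add two states $F$ and $Z$ to the non-terminals. Until the end of this section $n$ counts these as well, which does not affect the bounds. Fix an integer $s$ with $3\le s\le n$ and put
$$\theta=\frac1{66n^3},\qquad H=\frac n\theta,\qquad r=\lceil n/s\rceil .$$
For $a\in\Sigma$ let $M_a(A,B)=P(A\to aB)$ and $M_a(A,F)=P(A\to a)$. For a new end marker $\dashv$ let $M_\dashv(F,Z)=\theta$. All other entries are zero. Let $M_x$ be the product of these matrices along the string $x$, so that $M_{y\dashv}(S,Z)=\theta\,pr_G(y)$.

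Let $h(q)=\max_xM_x(q,Z)$. A shortest path shows that $h(S)\ge\mu:=\theta p_{\min}^n$, where $p_{\min}$ is the least rule probability. Let $\|x\|$ be the largest row sum of $M_x$. Then $\|xy\|\le\|x\|\|y\|\le1$. From any one state the strings of a prefix-free set $\mathcal X$ have total weight at most 1, so
$$\sum_{x\in\mathcal X}\|x\|\le n. \tag{2}$$

**Definition 2:** A string $x$ is *heavy* if $\|x\|>\theta$, and *light* otherwise. A *short block* is a heavy string of length less than $H$ followed by one symbol. A *pattern* is a triple $(u,v,z)$ such that $uv$ is heavy, $|uv|<H$, $1\le|z|\le|v|$, and $z$ differs from the prefix of $v$ of length $|z|$ in exactly its last symbol. The strings $uv^mz$, $m\ge0$, are the *long blocks* of the pattern, and $m$ is their *exponent*.

The counting in the next lemma is in the spirit of [9].

**Lemma 3:** The short blocks and the patterns can be listed in polynomial time. Each pattern has fewer than $H$ heavy long blocks. Every string in $\Sigma^*\dashv$ is a concatenation of light blocks.

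**Proof of Lemma 3:** Factors of heavy strings are heavy. By (2), a prefix-free set contains fewer than $H$ heavy strings. So there are fewer than $H$ heavy strings of each length, and breadth-first search gives the first claim. The long blocks of one pattern form a prefix-free set, which gives the second.

Let $w\in\Sigma^*\dashv$ and let $y$ be its longest heavy prefix. It does not contain $\dashv$. If $|y|<H$, cut off $y$ and the next symbol. Otherwise the $H$ longest suffixes of $y$ are heavy, so one of them is a prefix of another. Hence $y$ is a prefix of $uvvv\cdots$, where $uv$ is a prefix of $y$, $|uv|<H$ and $v$ is non-empty. Cut $w$ just after its first disagreement with $uvvv\cdots$, which exists because of the end marker. This gives a long block. In both cases the block is longer than $y$ and therefore light. Continue with the rest of $w$. ▽

The following is a standard volume argument; see [1] for sharper bounds.

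**Lemma 4:** Let $(v_i)_{i\in I}$ be a finite non-empty family of non-negative rational vectors of dimension at most $s$, and let $0<\delta<1$ be rational. One can find in polynomial time a non-empty $I'\subseteq I$ with $|I'|\le(1+2/\delta)^s$ such that, for every $\beta\ge0$,
$$\max_{i\in I'}\langle v_i,\beta\rangle\ge(1-\delta)\max_{i\in I}\langle v_i,\beta\rangle .$$

**Proof of Lemma 4:** On the span of the $v_i$, take the norm whose unit ball is the convex hull of the vectors $\pm v_i$. It is computed by linear programming. Choose greedily a maximal subfamily with pairwise distances greater than $\delta$. The balls of radius $\delta/2$ around its members are disjoint and lie in the ball of radius $1+\delta/2$, which bounds its size. Every $v_i$ is within $\delta$ of a member, and a vector $y$ of norm at most $\delta$ has $|\langle y,\beta\rangle|\le\delta\max_i\langle v_i,\beta\rangle$. ▽

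The exponents may be exponentially large, so we sample them. Put $\kappa=1/(2n(2s+1)^s)$. The set $\mathcal E$ contains all integers from $0$ to $2H/\kappa$. In addition, for each $\tau\in\{1,\dots,n\}$ and each $j\ge1$ with $2^j\le4n/\mu$, it contains a *batch* $(\tau,j)$ of $8n/\kappa$ independent uniform integers from $[0,2^j)$. Thus $|\mathcal E|\le s^{O(s)}|G|^{O(1)}$. A block is *available* if it is short or its exponent is in $\mathcal E$.

Whenever the states have been numbered, we split them into consecutive *groups* $W_1,\dots,W_r$ of at most $s$ states each.

**Lemma 5:** With probability at least $2/3$, some concatenation $w'$ of fewer than $n$ available light blocks has $M_{w'}(S,Z)\ge s^{-O(n/s)}h(S)$.

**Proof of Lemma 5:** Let $w$ attain $h(S)$, and write $w=x_1\cdots x_T$ as in Lemma 3. The non-empty suffixes of $w$ form a prefix-free set, and each has norm at least $\mu$. By (2), $|w|\le n/\mu$.

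Number the states so that $h$ is non-decreasing. Draw a path $X_0,\dots,X_{|w|}$ from $S$ to $Z$ labelled $w$, with probability proportional to its weight. Suppose that $w=yxy'$ with $x$ light. For $q'\le q$ we have $M_{y'}(q',Z)\le h(q)$, and also $M_y(S,q)h(q)\le h(S)$. Hence
$$\Pr[X_{|yx|}\le X_{|y|}]\le\frac1{h(S)}\sum_qM_y(S,q)\,\theta\,h(q)\le n\theta. \tag{3}$$
Let $Y_\tau$ be the state after $\tau$ blocks. If $T\ge n$, then (3) gives $Y_0<\dots<Y_n$ with positive probability, which is impossible. So $T<n$.

*Confining the path.* The *cut points* of a long block $x_\tau=uv^mz$ are the $m+1$ positions after $uv^a$, for $0\le a\le m$. A cut point is *stray* if the state there is at most $Y_{\tau-2}$ (when $\tau\ge2$) or at least $Y_{\tau+1}$ (when $\tau<T$). A whole light block separates the cut point from each of these two positions, so by (3) it is stray with probability at most $2n\theta$.

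Call a path *good* if $Y_0<\dots<Y_T$ and, in each long block, at most a fraction $1/n$ of the cut points are stray. By Markov's inequality the path is good with probability at least $1-n^2\theta-2n^3\theta\ge1/2$.

On a good path the group indices $c_0,\dots,c_T$ of $Y_0,\dots,Y_T$ are non-decreasing, and each value occurs at most $s$ times. There are at most $(s+1)^r$ such sequences. Fix the one whose good paths have the largest total weight, and put $c_{-1}=1$ and $c_{T+1}=r$. Let $Q_\tau$ be the union of the $k_\tau=c_{\tau+1}-c_{\tau-2}+1$ groups with indices from $c_{\tau-2}$ to $c_{\tau+1}$. Since $\sum_\tau(k_\tau-1)\le3r$, we have $\prod_\tau k_\tau\le8^r$.

For a long block, let $N_\tau(q,q')$ be the weight of those paths from $q$ to $q'$ labelled $x_\tau$ that lie outside $Q_\tau$ at no more than a fraction $1/n$ of the cut points. For a short block let $N_\tau=M_{x_\tau}$. Then
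$$(N_1\cdots N_T)(S,Z)\ge\frac{h(S)}{2(s+1)^r}. \tag{4}$$

*Changing the exponents.* From left to right, we replace each $N_\tau$ in (4) by the matrix of an available light block. At step $\tau$ let the current value be $V=\alpha N_\tau\beta$. Here $\alpha$ is row $S$ of the product on the left and $\beta$ is column $Z$ of the product on the right. These depend only on batches whose first index is less than $\tau$.

If $x_\tau$ is short or has exponent at most $2H/\kappa$, use $M_{x_\tau}\ge N_\tau$. Otherwise let $x_\tau=uv^mz$ with $m>2H/\kappa$. Averaged over the cut points, the part of $V$ that comes from paths outside $Q_\tau$ at the cut point is at most $V/n$. So at half of the cut points or more, one of the groups in $Q_\tau$ carries at least $V'=(1-2/n)V/k_\tau$. Hence there are a group $W$ and a set $I$ of at least $m/(2n)$ values $a$ for which $\langle\alpha_a,\beta_a\rangle\ge V'$, where
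$$\alpha_a=(\alpha M_uM_v^a)|_W,\qquad\beta_a=(M_v^{m-a}M_z\beta)|_W .$$

Apply Lemma 4 with $\delta=1/s$ to $(\alpha_a)_{a\in I}$, remove the selected indices, and repeat until none is left. This splits $I$ into at least $\kappa m$ layers. Take $a_0$ in the last layer. Every layer was selected from a family that still contained $a_0$, so every layer contains an $a$ with $\langle\alpha_a,\beta_{a_0}\rangle\ge(1-1/s)V'$. The exponent $m'=m+a-a_0\in[0,2m]$ then satisfies
$$\alpha M_uM_v^{m'}M_z\beta\ge(1-1/s)V'.$$

We have found at least $\kappa m$ distinct exponents with this property. By Lemma 3, at least $\kappa m-H\ge\kappa m/2$ of them give light blocks. Choose $j$ with $2m<2^j\le4m$. Batch $(\tau,j)$ misses all of them with probability at most $(1-\kappa/8)^{8n/\kappa}\le e^{-n}$. Otherwise we use the first one that it contains.

All steps succeed with probability at least $1-ne^{-n}\ge2/3$. The total loss, including that in (4), is at most
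$$2(s+1)^r\,8^r\,(1-2/n)^{-n}(1-1/s)^{-n}=s^{O(n/s)}.\qquad ▽$$

The algorithm does not know $h$, and so does not know the numbering just used. It finds a substitute by local search.

**Lemma 6:** Let $\mathcal M$ be a finite set of non-negative rational $n\times n$ matrices with row sums at most $\theta$. In deterministic time $s^{O(s)}$ times a polynomial in the size of $\mathcal M$, one can find a product of members of $\mathcal M$ whose $(S,Z)$ entry is at least $s^{-O(n/s)}$ times that of every such product.

**Proof of Lemma 6:** For each state $q$ we keep a product $\Pi_q$ and a value $\gamma(q)\le\Pi_q(q,Z)$. Initially these come from a shortest path of positive weight from $q$ to $Z$. In particular $\gamma(Z)=1$. If there is no such path, $\gamma(q)=0$ throughout.

In each iteration, number the states so that $\gamma$ is non-decreasing, and form the groups. For a product $X$ and a group $W$, let $X^W$ be the product of the $W\times W$ submatrices of its factors. For each $W$ and each $i\in W$, build lists of products with $0,1,\dots,s$ factors. Each list is obtained by extending the previous one by every member of $\mathcal M$, and then applying Lemma 4 with $\delta=1/(2s)$ to the rows $X^W(i,\cdot)$. This is trimmed dynamic programming, as in [10]. By induction on $t$, for every $\beta\ge0$ the $t$-th list attains a fraction $(1-\delta)^t\ge1/2$ of the maximum of $X^W(i,\cdot)\beta$ over all products of $t$ factors.

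Suppose that a listed product or a single matrix $X$ has $X(i,j)\gamma(j)>2\gamma(i)$ for some $i,j$. Then set $\Pi_i=X\Pi_j$ and $\gamma(i)=X(i,j)\gamma(j)$, and start a new iteration. Positive values start with polynomial bit length and never exceed 1, so there are polynomially many iterations. Lengths of products and of numbers grow only additively. At termination,
$$M(i,j)\gamma(j)\le2\gamma(i)\quad\text{for all }M\in\mathcal M\text{ and all }i,j, \tag{5}$$
$$X^W(i,j)\gamma(j)\le4\gamma(i)\quad\text{for }i,j\in W\text{ and all }X\text{ with at most }s\text{ factors}. \tag{6}$$
We return $\Pi_S$.

For the analysis, let $c(i)$ be the group index of state $i$, and put
$$\lambda=17s^3,\qquad f(i)=\gamma(i)\lambda^{r-c(i)},\qquad \bar f(i)=\min_{l\ge i}f(l).$$
The vector $\bar f$ is non-decreasing, and $\gamma\le\bar f\le f$. Let $U$ be any product, possibly empty, of the strictly upper triangular parts of members of $\mathcal M$. Its entries are weights of increasing paths.

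*Claim 1: $Uf\le8sf$.* We bound $(Uf)(i)$ for all $U$ at once, by downward induction on $c(i)$. Paths that stay in the group of $i$ have fewer than $s$ steps, and by (6) they contribute at most $4sf(i)$. Any other path takes $t<s$ steps inside the group to a state $j$, and then steps to a state $j'$ in a later group. For fixed $t,j,j'$, the induction hypothesis, (5) and (6) bound the contribution by $8s\cdot2\cdot4\,\gamma(i)\lambda^{r-c(j')}$. The sum over $t,j,j'$ is at most $64s^4f(i)/(\lambda-1)\le4sf(i)$.

*Claim 2: $U\bar f\le33n^2\bar f$.* Fix $i$, and take $l\ge i$ with $\bar f(i)=f(l)$. Paths ending at states $j\le l$ have total weight at most 1, and $\bar f(j)\le f(l)$ for these states. Any other path has exactly one step from a state $j\le l$ to a state $j'>l$. If $t$ steps precede it, these initial parts have total weight at most $\theta^t$. For the matrix $M$ used at that step, (5) gives
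$$M(j,j')f(j')\le2\gamma(j)\lambda^{r-c(j')}\le2f(l).$$
By Claim 1, the rest of the path contributes at most $8sf(j')$. Summing over $t$ and $j'$ gives $(U\bar f)(i)\le(1+32ns)f(l)\le33n^2\bar f(i)$.

Now take any product $X$. Split each factor into its strictly upper triangular part and a remainder $L$, and expand. Since $\bar f$ is non-decreasing, $L\bar f\le\theta\bar f$. A product of $n$ strictly upper triangular matrices vanishes, so at most $n^d$ non-zero terms contain exactly $d$ remainders. By Claim 2,
$$X\bar f\le\sum_{d\ge0}n^d(33n^2)^{d+1}\theta^d\,\bar f=66n^2\bar f.$$
As $\bar f(Z)\ge1$, it follows that $X(S,Z)\le66n^2\lambda^r\gamma(S)$. Finally $n\le s^{n/s}$ for $3\le s\le n$, so this factor is $s^{O(n/s)}$. ▽

**Theorem 3:** For $3\le s\le n$, *MaxPS* has a randomized algorithm with running time $s^{O(s)}|G|^{O(1)}$ and ratio $s^{O(n/s)}$, the implied constants being absolute. Hence for every $\varepsilon>0$ it has a randomized polynomial-time algorithm whose ratio is at most $2^{\varepsilon\Lambda(n)}$ for all large $n$. For acyclic grammars both algorithms are deterministic.

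**Proof of Theorem 3:** Draw $\mathcal E$ and list the available blocks. The matrix of a long block may have entries with exponentially many bits. We approximate it from below by repeated squaring, rounding down after every multiplication. All row sums are at most 1, so in the row-sum norm the error of a product is at most the sum of the errors of its factors and the rounding error. The exponents are at most $4n/\mu+2H/\kappa$. Polynomially many bits therefore give an error of at most $\mu2^{-Cn}$ per block, for any chosen constant $C$.

Let $\mathcal M$ consist of the computed matrices whose row sums are at most $\theta$. These include the matrices of all available light blocks. Since $s^{O(n/s)}\le2^{O(n)}$, a large enough $C$ ensures that the string of Lemma 5 keeps at least half of its value. Lemma 6 then returns a sequence of blocks whose computed value is at least $s^{-O(n/s)}h(S)$. Its true value is no smaller. Output this sequence without its end marker.

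For an acyclic grammar the optimal string is shorter than $H$, so only short blocks occur and $\mathcal E$ is not needed.

For the second statement take $s=\lfloor C'\log n/\log\log n\rfloor$. For large $n$ we have $s^{O(s)}=n^{O(C')}$, and the logarithm of the ratio is $O(\Lambda(n)/C')$. Choose $C'$ to be a large multiple of $1/\varepsilon$. ▽

## 3 Stochastic Regular Syntax-Directed Translation Schemes

Inequality (3) uses the freedom to replace the end of a string by a continuation of any length. That freedom is lost when the length is prescribed or is dictated by an input string, and the threshold then changes.

**Definition 3:** A *Stochastic Regular Syntax-Directed Translation Scheme* (*SRT*) $E$ has rules $A\to aB,\omega B$ and $A\to a,\omega$. Here $a$ is an input symbol and $\omega$ is a string over an output alphabet $\Delta$, of length at most $l_{max}$. Rule probabilities are as in Definition 1. The probability $pr_E(x,y)$ is the total probability of the derivations with input $x$ and output $y$.

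**Problem** *Maximum Probability of a Translation* (*MaxPT*).
**Instance** A *SRT* $E$ and an input string $x$.
**Solution** A string $y\in\Delta^*$.
**Measure** $pr_E(x,y)$.

Let *MaxRPS* be the problem of maximizing $pr_G(w)$ over the strings of a given length $d\le n$. It is the optimization form of the restricted problem of [4]. As shown there, it is a special case of *MaxPT*: let every rule read one fixed input symbol and write its terminal, and take an input of length $d$.

For the lower bound we use the rounds and comparisons of Section 2, with a classical polynomial fingerprint. Take a prime $q\in(\nu,2\nu]$ and regard the vertices as distinct elements of $\mathbb F_q$. Number the comparisons from $0$, and associate with a round $y$ the polynomial
$$\Phi_y(\xi)=\sum_c(u_c-u'_c)\,\xi^c,$$
where $u_c,u'_c$ are the vertices in comparison $c$. Its degree is less than $k^3$, and it is zero exactly when all comparisons hold. Its value is a sum of one contribution from each letter.

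Represent letters by $\lceil2\log\nu\rceil$ bits, letting the spare bit strings stand for some fixed letter. A round then has $m=K\lceil2\log\nu\rceil$ bits. The grammar, over $\{0,1\}$, is as follows.

- With probability $1/2$, $S$ writes $1$ and stops. With probability $1/2$ it writes $0$, chooses $\xi\in\mathbb F_q$ uniformly, and begins a round.
- During a round each bit is written with probability $1/2$. The non-terminal records $\xi$, the place in the round, the bits written so far of the current letter, and the sum of the contributions of the completed letters.
- With the last bit of the round $y$, the derivation returns to $S$ if $\Phi_y(\xi)=0$, and stops otherwise.

This grammar has $q^2\le n\le\nu^{O(1)}$ non-terminals. Put $J=\lfloor(n-1)/(m+1)\rfloor$ and $d=J(m+1)+1$. When $\nu$ is large compared with $k$, we have $n/2\le d\le n$.

**Theorem 4:** (a) For fixed $\Delta$, $l_{max}$ and $\varepsilon>0$, *MaxPT* has a polynomial-time algorithm with ratio $2^{\varepsilon|x|}$. In particular, *MaxRPS* over a fixed alphabet has one with ratio $2^{\varepsilon n}$.

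(b) Let $g$ be as in Theorem 1. Unless **FPT** = **W[1]**, there is no polynomial-time algorithm with ratio $2^{n/g(n)}$ for binary *MaxRPS*, nor one with ratio $2^{|x|/g(|x|)}$ for *MaxPT* with one input symbol, two output symbols and $l_{max}=1$.

**Proof of Theorem 4:** (a) Let $t=\lceil\varepsilon^{-1}\log(n(l_{max}|x|+1))\rceil$, where we may assume $l_{max}\ge1$. Cut $x$ into pieces of length $t$, the last possibly shorter. For each piece, each initial non-terminal and each final non-terminal (or termination, for the last piece), find the output of largest total probability. This is done by trying the polynomially many outputs of length at most $l_{max}t$. Then use dynamic programming to choose the non-terminals at the boundaries so that the product $p$ of these probabilities is largest. The concatenation of the chosen outputs has probability at least $p$.

Classify the derivations of an optimal translation by the non-terminal and the output length at each boundary between pieces. There are at most $(n(l_{max}|x|+1))^{|x|/t}\le2^{\varepsilon|x|}$ classes, and each has probability at most $p$.

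(b) In the grammar above, a derivation that stops at the end of a round has length divisible by $m+1$. So the strings of length $d$ with positive probability have the form $0y_10y_2\cdots0y_J1$. Such a string has probability
$$2^{-d}\prod_{i\le J}\Pr_\xi[\Phi_{y_i}(\xi)=0].$$
If there is a $k$-clique, the optimum is $2^{-d}$. Otherwise every factor of the product is at most $k^3/q$, which is at most $\nu^{-1/2}$ when $\nu\ge k^6$. The gap is then at least $\nu^{J/2}=2^{\Omega(n/k^2)}$. It exceeds both $2^{n/g(n)}$ and $2^{d/g(d)}$ once $\nu$ exceeds a computable function of $k$. We conclude as in Theorem 1. ▽

## 4 Conclusions

The **APX**-hardness theorem of [4] has been replaced by matching upper and lower bounds. If $k$-Clique has no randomized fixed-parameter algorithm, the best ratio attainable for the most probable string in randomized polynomial time is $2^{\Theta(n(\log\log n)^2/\log n)}$, and every positive constant in the exponent can be reached. For acyclic grammars the same holds for deterministic algorithms under **FPT** $\ne$ **W[1]**. Prescribing the length raises the threshold to $2^{\Theta(n)}$ over a binary alphabet.

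Two questions remain. Over a fixed alphabet, Theorems 2 and 3 determine the exponent for *MaxPS* only as $n/(\log n)^{1+o(1)}$, and its exact order is open. For cyclic grammars, randomness is used only to choose the exponents in Lemma 5, and we do not know whether it can be removed.
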